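# Subspace Neighbor Recovery from Weak Random Priors via Ordered Reweighting: Algorithms and Distribution-Free Recovery Rates

Claude

*Autonomous unpublished manuscript*

*Abstract*—Existing guarantees for weighted sparse subspace clustering require accurate prior neighbor information, random data, and well-separated subspaces. We show that none of these is needed if the prior has independent errors and is fused across data points. The data are $N$ arbitrary points in the unit ball of $\mathbb R^n$, and the neighbors lie within a known distance $\eta$ of an unknown subspace. Each point carries an independent bounded score, whose mean is a known $\alpha>0$ for neighbors and zero otherwise. We give two algorithms that reweight the points and discard them in an adaptive order. With high probability, they miss at most a prescribed fraction of the $N$ points and return no point farther than $O(\sqrt n\,\eta)$ from the subspace. The first needs $\alpha^2N\gtrsim n$, up to logarithmic factors in $n$ and $1/\eta$. This condition and the factor $\sqrt n$ are both worst-case optimal up to logarithms. The second needs $\alpha^4N\gtrsim n\log^4N$, regardless of $\eta$. For fixed $\alpha$, it exactly clusters $O(n\log^4n)$ noiseless points at arbitrary subspace angles, provided each point lies in one subspace only and each cluster is in general position and holds a fixed share of the data.

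*Index Terms*—Subspace clustering, neighbor recovery, prior information, data ordering, weighted LASSO, leverage scores, minimax bounds.

## I. INTRODUCTION

### A. Overview

Let $y_1,\dots,y_N\in\mathbb R^n$ lie near a union of subspaces. The *neighbors* of a target point $y$ are the data points from the same subspace as $y$. Sparse subspace clustering (SSC) [2] looks for them by sparse regression. Wu, Huang, Yang and Liu [1] bring prior information into this regression through the weighted LASSO

$$\min_c\ \lambda\sum_j w_j|c_j|+\frac12\Big\|y-\sum_jc_jy_j\Big\|^2, \tag{1.1}$$

where $w_j$ is small if $y_j$ is believed to be a neighbor. A nonzero $c_j$ is a *true discovery* if $y_j$ is a neighbor, and a *false discovery* otherwise.

### B. Research Motivation

The bounds in [1] predict many true and few false discoveries when the prior is sufficiently accurate. They concern uniformly distributed points on subspaces of affinity $O(1/\log N)$. That paper ends by asking how to design weights under a probabilistic model of the prior, and what can be gained by ordering the data and fusing neighbor information.

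Behind both questions is a more basic one: *how accurate does the prior have to be?* If each weight depends only on the prior for its own point, even a nearly perfect prior may produce no true discovery (Proposition 2.1). With no prior, splitting arbitrary data between two hyperplanes is NP-hard [6]; see also [7]. We show that, with fusion, a prior barely better than guessing suffices on arbitrary data.

### C. Paper Contribution

*I. Algorithm Development:* We fuse the prior scores into one matrix, whose low eigenvectors expose non-neighbors. The exposed points are discarded, the rest are reweighted, and the process repeats. The survivors receive weight one in (1.1), and all other points receive infinite weight. Neither the subspace dimension nor the number of subspaces is needed.

*II. Theoretical Neighbor Recovery Rate Analysis:* Suppose the scores are independent and bounded, with known advantage $\alpha$, and fix the tolerated fraction of misses.

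1. An advantage of order $\sqrt{n/N}$, up to logarithmic factors in $n$ and $1/\eta$, is sufficient. No false neighbor is returned if the non-neighbors are at distance $C\sqrt n\,\eta$ or more from the subspace (Theorem 3.1).
2. For fixed $\alpha$, $O(n\log^4n)$ points suffice with no dependence on $\eta$ (Theorem 3.2). For noiseless clusters in general position, this gives exact clustering with a sample size independent of the angles (Corollary 3.3).
3. At any noise level, all but a prescribed fraction of the points are labeled correctly if distance to the true subspace separates the two classes by a fixed ratio (Theorem 3.4).
4. In the worst case, no estimator improves the advantage or the distance in item 1 by more than logarithmic factors (Theorem 3.5).

### D. Connection to Existing Works

The standard guarantees for SSC [2]–[5] impose conditions on angles, affinity, or the spread of the points. Side information has been used in SSC algorithms [8], and optimal coordinatewise weights have been studied in compressive sensing with Gaussian measurements [9].

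The closest distribution-free results come from learning theory. Membership in a subspace is a halfspace condition on the $n(n+1)/2$ quadratic monomials. It can therefore be learned from noisy labels in polynomial time [10], even with a sample size independent of numerical precision [11]. Those sample bounds are at least quadratic in $n$ and allow false positives. To our knowledge, ours are the first efficient distribution-free guarantees for this problem with nearly linear sample size.

We borrow spectral filtering from robust statistics [12], matrix-exponential scores from [13], leverage capping from [14], and the matching loss from [15]. The proof of Theorem 3.2 uses the principle that differential privacy permits data reuse [16], with a charging argument modeled on private set cover [17]. Its key new estimate is Lemma 4.1: one deletion reveals information about a score only in proportion to the chance of deleting that score's point.

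Section II develops the model and algorithms, and Section III states the results. Section IV gives the proofs, and Section V concludes.

## II. PRIOR INFORMATION AND THE GEOMETRY OF FUSION

### A. Model

Let $\mathcal S$ be an unknown proper subspace of $\mathbb R^n$, let $\mathcal N\subset\{1,\dots,N\}$ be the unknown neighbor set, and put $h_j=\operatorname{dist}(y_j,\mathcal S)$. Throughout, $N\ge3$, and $\alpha,\eta\in(0,1]$ are known.

*Assumption 1:* The points are deterministic, $\|y_j\|\le1$ for all $j$, and $h_j\le\eta$ for $j\in\mathcal N$. □

*Assumption 2:* The prior scores $z_1,\dots,z_N\in[-1,1]$ are independent, and $\mathbb Ez_j=\alpha\mathbf 1\{j\in\mathcal N\}$. □

For example, suppose independent guesses $b_j\in\{0,1\}$ flag a neighbor with probability $p$ and a non-neighbor with probability $q<p$. Then $z_j=b_j-q$ satisfies Assumption 2 with $\alpha=p-q$. For noiseless data, $\eta$ may be any small positive number.

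### B. Failure of Pointwise Weighting

***Proposition 2.1:*** Let $y=(1,0,0)$. Let the data consist of $N/4$ copies of each neighbor $(1/2,\pm\sqrt3/2,0)$ and of each non-neighbor $(\sqrt3/2,0,\pm1/2)$. Suppose the guesses $b_j$ are independently wrong with probability $q\in(0,1/2]$, and $w_j=g(b_j)$ for a fixed positive function $g$. With probability at least $1-2(1-q)^{N/4}$, problem (1.1) makes no true discovery for any $\lambda>0$.

*[Proof]:* Put $w=\min g$. With the stated probability, both non-neighbor groups contain a point of weight $w$. The optimal residual is the projection of $y$ onto $\{r:|y_j^Tr|\le\lambda w_j\ \text{for all }j\}$, and a discovery requires an active constraint [1, Sec. II-A]. The constraints of those two points imply $r_1\le2\lambda w/\sqrt3$. The projection is therefore the feasible point $ty$, where $t=\min\{1,2\lambda w/\sqrt3\}$. Since $t/2<\lambda w$, no neighbor's constraint is active. □

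### C. Data Reweighting

Fix a tolerance $\zeta\in(0,1)$ and set

$$K=\frac{\zeta N}{8n},\qquad \delta=\frac{\alpha\zeta}{1024}. \tag{2.1}$$

Each point has a mass $\omega_j$, initially one. *Deleting* $j$ sets $\omega_j=0$, and $j$ is *alive* while $\omega_j>0$. Define

$$\Sigma=\eta^2I+\sum_j\omega_jy_jy_j^T,\qquad u_j=\sqrt{\omega_j}\,\Sigma^{-1/2}y_j,\qquad R=\eta^2\Sigma^{-1}.$$

Then

$$\sum_ju_ju_j^T+R=I. \tag{2.2}$$

The operation CAP is as follows: while some leverage $\|u_j\|^2$ exceeds $1/K$, halve the mass of the first such point and recompute.

*Lemma 2.2:* Along any sequence of deletions and CAP operations, each mass is halved $O(\log(N/\eta))$ times. At any moment, at most $2Kn=\zeta N/4$ indexes satisfy $0<\omega_j<1$.

*[Proof]:* The first claim follows from $\|u_j\|^2\le\omega_j/\eta^2$. The matrix $\Sigma$ only decreases. Hence a point has leverage above $1/(2K)$ just after being halved, and reducing other masses preserves this. By (2.2), the leverages sum to at most $n$. □

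### D. Fusion of the Prior Scores

Define the fused matrix and its ideal counterpart by

$$M=\sum_jz_ju_ju_j^T+R,\qquad \bar M=\sum_j(\mathbb Ez_j)u_ju_j^T+R. \tag{2.3}$$

Up to mass factors, $u_i^Tu_j$ is the coefficient of $y_j$ in a ridge regression of $y_i$. Thus $u_i^TMu_i$ pools the scores of the points that represent $y_i$.

For the analysis, let $P$ be the orthogonal projector onto $\mathcal S^\perp$, and put

$$\Phi=\operatorname{tr}(P\Sigma),\qquad B=\Sigma^{1/2}P\Sigma^{1/2}/\Phi,\qquad \Phi_*=2048N\eta^2/\zeta .$$

Then $B\succeq0$ and $\operatorname{tr}B=1$. The potential $\Phi$ never increases.

*Lemma 2.3:* Suppose Assumption 1 holds, $\mathbb Ez_j\le\alpha\mathbf 1\{j\in\mathcal N\}$ for all $j$, and $\alpha N\ge n$.

(a) If $\Phi\ge\Phi_*$, then $\operatorname{tr}(B\bar M)\le\delta$.

(b) If $\Phi\le\Phi_*$ after CAP, then every $j$ with $\omega_j=1$ satisfies $h_j\le128\sqrt n\,\eta/\zeta$.

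*[Proof]:* We have $u_j^TBu_j=\omega_jh_j^2/\Phi$ and $\operatorname{tr}(BR)\le n\eta^2/\Phi$. Hence $\operatorname{tr}(B\bar M)\le2\alpha N\eta^2/\Phi=\delta\Phi_*/\Phi$, which gives (a). For (b), use $h_j^2\le\Phi\|u_j\|^2\le\Phi_*/K$. □

So $\bar M$ has a small eigenvalue as long as distant points carry appreciable mass. Tables I and II exploit this in two ways. The first reads each score at most once. The second reuses all surviving scores at every step.

**Table I. Ordered reweighting with fresh scores.**

> Set $T=1+\lceil2\log_2(1/\eta)\rceil$ and $s=\zeta/(4T)$. Repeat steps 1–4 for $T$ rounds.
>
> 1. Apply CAP. Freeze the vectors $u_j$ and the matrix $R$ for this round.
> 2. Sample each alive index independently with probability $s$. Form $\widehat M=s^{-1}\sum_{j\text{ sampled}}z_ju_ju_j^T+R$, and delete the sampled indexes.
> 3. Let $\mathcal V$ be the span of the eigenvectors of $\widehat M$ with eigenvalue at most $31\delta$.
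> 4. While some unit $v\in\mathcal V$ satisfies $\sum_{j\text{ alive}}(v^Tu_j)^2>1/8$, delete one alive index, drawn with probability proportional to $(v^Tu_j)^2$.
>
> **Output:** Apply CAP and return $\widehat{\mathcal N}=\{j:\omega_j=1\}$.

**Table II. Ordered reweighting with reused scores.**

> Set $\beta=(\log N)/\delta$ and $\tau=5120\beta$. Repeat steps 1–3 at most $6N$ times.
>
> 1. Apply CAP. If $\lambda_{\min}(M)>2\delta$, stop.
> 2. Draw fresh independent signs $s_j\in\{\pm1\}$ with means $z_j/\tau$. Form $\widetilde M=\tau\sum_js_ju_ju_j^T+R$ and $\rho=e^{-\beta\widetilde M}/\operatorname{tr}e^{-\beta\widetilde M}$.
> 3. Draw one outcome: "delete $j$" with probability $u_j^T\rho u_j$, or "do nothing" with probability $\operatorname{tr}(\rho R)$.
>
> **Output:** Return $\widehat{\mathcal N}=\{j:\omega_j=1\}$ if step 1 stopped the loop, and $\emptyset$ otherwise.

By Lemma 2.2, each algorithm uses $O(N\log(N/\eta))$ matrix products and eigendecompositions. We assume exact arithmetic.

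## III. THEORETICAL RESULTS

### A. Recovery Rate Analysis

We consider the two events

$$|\mathcal N\setminus\widehat{\mathcal N}|\le\zeta N, \tag{3.1}$$

$$h_j\le128\sqrt n\,\eta/\zeta\quad\text{for all }j\in\widehat{\mathcal N}. \tag{3.2}$$

If every non-neighbor is farther from $\mathcal S$ than the bound in (3.2), then (3.2) gives $\widehat{\mathcal N}\subset\mathcal N$. In that case (1.1), with infinite weights outside $\widehat{\mathcal N}$, makes no false discovery for any $\lambda$.

***Theorem 3.1 (Weak priors suffice):*** Under Assumptions 1 and 2, the output of Table I satisfies (3.1) and (3.2) with probability at least

$$1-4nT\exp\Big(-\frac{\alpha^2\zeta^4N}{2^{27}\,nT}\Big). \tag{3.3}$$

*[Proof]:* See Section IV-A. □

Through $T$, this bound deteriorates when very small distances must be resolved. The next theorem removes that dependence. It also allows the score means to vary with the data.

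***Theorem 3.2 (No dependence on the distance scale):*** There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds, and the scores $z_j\in[-1,1]$ are independent with $\mathbb Ez_j\le\alpha\mathbf 1\{j\in\mathcal N\}$. If

$$N\ge C\,\alpha^{-4}\zeta^{-5}\,n\log^4N, \tag{3.4}$$

then with probability at least $1-1/N$ the output of Table II satisfies (3.2) and

$$\sum_{j\notin\widehat{\mathcal N}}\mathbb Ez_j\le\alpha\zeta N. \tag{3.5}$$

Under Assumption 2, (3.5) is exactly (3.1).

*[Proof]:* See Section IV-B. □

***Corollary 3.3 (Exact clustering):*** Let each $y_j$ lie in the unit ball and in exactly one of the proper subspaces $\mathcal S_1,\dots,\mathcal S_L$. Suppose cluster $k$ has at least $\zeta N+\dim\mathcal S_k$ points, any $\dim\mathcal S_k$ of which span $\mathcal S_k$. Suppose that scores obeying Assumption 2 are available for the first point of each cluster, and that (3.4) holds.

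Let $\gamma$ be the least distance from a point to a subspace not containing it, and take any $\eta<\zeta\gamma/(128\sqrt n)$. Then $L$ runs of Table II recover all subspaces and labels with probability at least $1-L/N$.

*[Proof]:* Run Table II on the full data set, using the scores of the first unlabeled point. If that point is in cluster $k$, then (3.1) and (3.2) show that the output lies in $\mathcal S_k$ and spans it. Label all points in this span and repeat. A union bound over the $L$ first points finishes the proof. □

For large noise, we add one convex step to Table I. Given $\kappa\in(0,1]$, put

$$\varphi(t)=\min\{1,\max\{0,(t-1)/\kappa\}\},\qquad \Psi(t)=\int_0^t\varphi(x)\,dx.$$

With the final $\Sigma$, let $\widehat A$ minimize

$$\sum_{j\in\widehat{\mathcal N}}\Big[\Psi(y_j^TAy_j)-(1-z_j/\alpha)\,y_j^TAy_j\Big]\quad\text{over }A\succeq0,\ \operatorname{tr}(A\Sigma)\le2048N/\zeta. \tag{3.6}$$

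Return $\widetilde{\mathcal N}=\{j\in\widehat{\mathcal N}:y_j^T\widehat Ay_j\le1+\kappa/2\}$.

***Theorem 3.4 (Arbitrary noise level):*** Suppose Assumptions 1 and 2 hold, and $h_j^2\ge(1+\kappa)\eta^2$ for all $j\notin\mathcal N$. Then $|\widetilde{\mathcal N}\triangle\mathcal N|\le2\zeta N$ with probability at least (3.3) minus $2n\exp(-2^{-35}\alpha^2\kappa^2\zeta^5N/n)$.

*[Proof]:* See Section IV-C. □

***Theorem 3.5 (Converse):*** Let $n\ge3$ and $\alpha\le1/2$, and let the scores be $\pm1$-valued and obey Assumption 2.

(a) Suppose $2(n-1)$ divides $N$ and $\alpha^2N\le(n-1)/2$. For every estimator there is a noiseless instance on two hyperplanes with $\mathbb E|\widehat{\mathcal N}\triangle\mathcal N|\ge N/4$. In this instance $|\mathcal N|=N/2$, and all non-neighbors have $h_j=\sqrt{2/n}$.

(b) Suppose $\gamma:=\eta\sqrt{(n-1)/(6\log N)}\le1$. Consider any estimator that, under Assumption 1, always satisfies (3.1) for $\zeta=1/2$ with probability at least $1/2$. On some instance obeying Assumption 1, it returns a non-neighbor with $h_j=\gamma$ with probability at least $1/8$.

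*[Proof]:* See Section IV-D. □

### B. Discussions

1. On the instances of Theorem 3.5(a), we may take $\eta$ to be a small multiple of $1/n$. For fixed $\zeta$, Table I then succeeds once $\alpha^2N\gtrsim n\log^2n$, whereas every estimator fails when $\alpha^2N\le(n-1)/2$.

2. Corollary 3.3 covers hyperplanes, unequal dimensions, and arbitrarily ill-conditioned clusters. The angles affect only the running time, through $\log(1/\eta)$. For rational data, $\gamma^2$ is a ratio of Gram determinants, so a valid $\eta$ with polynomially many bits can be chosen in advance.

3. Theorems 3.4 and 3.5(b) separate *few* false neighbors from *none*. The first goal needs only a distance ratio above one. In the worst case, the second needs a ratio of order $\sqrt{n/\log N}$.

4. Independence of the scores is essential to our proofs. They apply to external information of the kind proposed in the conclusion of [1], such as noisy annotations. They do not apply to the first-step coefficients of [1], which are functions of the data.

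## IV. PROOFS

Write $\xi_j=z_j-\mathbb Ez_j$. We use two published results.

*Matrix Bernstein inequality* [18]: Let $X_j$ be independent centered symmetric $n\times n$ matrices with $\|X_j\|\le b$ and $\|\sum_j\mathbb EX_j^2\|\le v$. Then $X=\sum_jX_j$ satisfies

$$\Pr(\|X\|\ge t)\le2n\,e^{-t^2/(2v+2bt/3)},\qquad \mathbb E\|X\|\le\sqrt{2v\log 2n}+\tfrac b3\log2n. \tag{4.1}$$

*Monotonicity of relative entropy* [19]: Let $\rho,\rho'$ be positive definite with unit trace, and let the matrices $E_o\succeq0$ sum to $I$. With $a_o=\operatorname{tr}(\rho E_o)$ and $a_o'=\operatorname{tr}(\rho'E_o)$,

$$\sum_oa_o\log(a_o/a_o')\le\operatorname{tr}\rho(\log\rho-\log\rho'). \tag{4.2}$$

Terms with $E_o=0$ are omitted.

### A. Proof of Theorem 3.1

We may assume that (3.3) is positive, so that $\alpha N\ge n$.

*Estimation.* Every score that has been read belongs to a deleted point. Given the history at the start of a round, the alive scores are therefore independent with their original laws. The conditional mean of $\widehat M$ is thus $\bar M$. By CAP and (2.2), inequality (4.1) applies with $b=2/(sK)$ and $v=1/(sK)$. Hence

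$$\|\widehat M-\bar M\|\le\delta \tag{4.3}$$

fails with conditional probability at most $2ne^{-sK\delta^2/4}$. Note that $sK\delta^2/4=\alpha^2\zeta^4N/(2^{27}nT)$.

*Missed neighbors.* Under (4.3), every unit $v\in\mathcal V$ satisfies

$$\alpha\sum_{j\in\mathcal N}(v^Tu_j)^2+v^TRv=v^T\bar Mv\le32\delta. \tag{4.4}$$

Each deletion in step 4 then hits a neighbor with conditional probability at most $256\delta/\alpha=\zeta/4$. There are at most $N$ deletions. So the number of neighbors lost in step 4, over rounds satisfying (4.3), is dominated by a $\operatorname{Binomial}(N,\zeta/4)$ variable. Since $sT=\zeta/4$, the same is true of the number of sampled points.

By Hoeffding's inequality, each count exceeds $3\zeta N/8$ with probability at most $e^{-\zeta^2N/32}$. Adding the $\zeta N/4$ points from Lemma 2.2 gives (3.1).

*Contraction.* Consider a round satisfying (4.3) in which $\Phi\ge\Phi_*$ after step 1. Let $\Pi$ project onto $\mathcal V$, and put $\Pi'=I-\Pi$. Since $\widehat M+\delta I\succeq\bar M\succeq0$,

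$$32\delta\,\Pi'\preceq\widehat M+\delta I\preceq\bar M+2\delta I.$$

Lemma 2.3(a) now gives $\operatorname{tr}(B\Pi')\le3/32$.

Let $G=R+\sum_{j\text{ alive}}u_ju_j^T$ at the end of the round, using the frozen vectors. Then $0\preceq G\preceq I$. The exit condition of step 4 and (4.4) give $\Pi G\Pi\preceq(1/8+32\delta)I\preceq(5/32)I$. Therefore

$$G\preceq2\Pi G\Pi+2\Pi'G\Pi'\preceq\tfrac5{16}I+2\Pi',$$

and so $\operatorname{tr}(BG)\le1/2$. The new potential equals $\Phi\operatorname{tr}(BG)$, so it is at most $\Phi/2$.

Initially $\Phi\le N+n\le2N$, and $2N\cdot2^{-T}\le N\eta^2<\Phi_*$. Thus $\Phi\le\Phi_*$ at the end, and Lemma 2.3(b) gives (3.2). Summing the failure probabilities yields (3.3). □

### B. Proof of Theorem 3.2

Here the masses depend on the surviving scores, so (4.1) cannot be applied to $M-\bar M$. We show instead that the deletion order reveals very little about any single score.

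For the analysis, run all $6N$ iterations, ignoring the stopping rule. Let $O$ be the sequence of outcomes of step 3. The masses at each iteration are determined by the earlier outcomes, and the actual algorithm follows an initial segment of this run. For large $C$, condition (3.4) implies that $N$ is large, $\alpha N\ge2n$, and

$$K\ge2\tau^2\beta^2. \tag{4.5}$$

***Lemma 4.1:*** Fix the masses after CAP, and let $z,z'\in[-1,1]^N$ differ only in coordinate $i$. Let $p,p'$ be the corresponding laws of the next outcome, and let $p_i$ be the probability of deleting $i$ under $p$. Then $X(o)=p'_o/p_o-1$ satisfies

$$|X|\le4/\tau,\qquad \mathbb E_pX=0,\qquad \mathbb E_pX^2\le16\beta^2p_i/K.$$

*[Proof]:* If $u_i=0$, then $X=0$. Otherwise, first fix all signs except $s_i$. Let $\rho^\pm$ and $p^\pm$ be the matrices and outcome laws for $s_i=\pm1$. Up to a multiple of $I$, the difference $\log\rho^+-\log\rho^-$ equals $-2\beta\tau u_iu_i^T$. Hence

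$$\operatorname{tr}\big[(\rho^+-\rho^-)(\log\rho^+-\log\rho^-)\big]\le2\beta\tau|p_i^+-p_i^-|.$$

Apply (4.2) in both directions and use $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$. For any family $(E_o)$ as in (4.2), the numbers $a_o^\pm=\operatorname{tr}(\rho^\pm E_o)$ then satisfy

$$\sum_o\frac{(a_o^+-a_o^-)^2}{a_o^++a_o^-}\le\beta\tau|p_i^+-p_i^-|. \tag{4.6}$$

Take the family $\{Ku_iu_i^T,\ I-Ku_iu_i^T\}$, which is admissible by CAP. Its first term in (4.6) gives

$$|p_i^+-p_i^-|\le\beta\tau(p_i^++p_i^-)/K.$$

Next take the family in (2.2). With $\bar p=(p^++p^-)/2$ and $d=(p^+-p^-)/2$, we obtain

$$\sum_o d_o^2/\bar p_o\le\beta^2\tau^2\bar p_i/K. \tag{4.7}$$

By joint convexity of $d^2/\bar p$, inequality (4.7) remains true after averaging $\bar p$ and $d$ over the other signs. For these averages,

$$p=\bar p+z_id/\tau,\qquad p'=\bar p+z_i'd/\tau.$$

Since $|d_o|\le\bar p_o$, we have $p_o\ge\bar p_o/2$ and $|X|\le4/\tau$. Also $\mathbb E_pX=0$, because $p$ and $p'$ have the same support. Finally,

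$$\mathbb E_pX^2\le\frac8{\tau^2}\sum_o\frac{d_o^2}{\bar p_o}\le\frac{16\beta^2p_i}K.\qquad\square$$

A point can be deleted only once, so these one-step bounds have a small total.

***Lemma 4.2:*** Let $z,z'\in[-1,1]^N$ differ in one coordinate, and let $\mathbb E_z$ denote expectation with the scores fixed at $z$. Every function $g$ with values in $[0,g_{\max}]$ satisfies

$$\mathbb E_zg(O)\le e^{\delta/32}\,\mathbb E_{z'}g(O)+4N^{-10}g_{\max}.$$

*[Proof]:* Let $i$ be that coordinate, and work under $z$. Let $H_t$ be the sum of the conditional probabilities of deleting $i$ over the first $t$ iterations. Since $(1-p)e^p\le1$, the process $e^{H_t}\mathbf 1\{i\text{ alive after }t\}$ is a nonnegative supermartingale. Increments of $H_t$ are at most one and vanish after $i$ is deleted. The maximal inequality therefore gives

$$\Pr(H_{6N}>h)\le e^{1-h}.$$

Let $\Lambda_t=\prod_{k\le t}(1+X_k)$ be the likelihood ratio of $z'$ to $z$, and put $r=\tau/8$. For $|x|\le1/(2r)$, Taylor's theorem gives $(1+x)^{-r}\le1-rx+8r^2x^2$. By Lemma 4.1 and (4.5),

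$$\mathbb E\big[(1+X_t)^{-r}\mid\text{past}\big]\le1+\frac{2\tau^2\beta^2}{K}(H_t-H_{t-1})\le e^{H_t-H_{t-1}}.$$

Hence $\mathbb E[\Lambda_{6N}^{-r}e^{-H_{6N}}]\le1$. Markov's inequality now yields

$$\Pr(\Lambda_{6N}<e^{-2h/r})\le e^{-h}+e^{1-h}\le4e^{-h}.$$

Take $h=10\log N$, so that $2h/r=\delta/32$. Splitting $\mathbb E_zg(O)$ according to this event proves the claim. □

***Lemma 4.3:*** Let $a_j=a_j(O)$ satisfy $0\le a_j\le1/K$ and $\sum_ja_j\le1$. Then $W=\sum_ja_j\xi_j$ satisfies $\Pr(|W|>\delta)\le2N^{-4}$.

*[Proof]:* Put $\theta=8\beta$ and $\psi(w)=e^{\theta\min\{w,\delta\}}$, so that $\psi\le N^8$. Define $g_i=a_i\psi(W-a_i\xi_i)$. This is a function of $O$ and of the scores other than $z_i$.

Fix those other scores, and let $f(x)$ be the mean of $g_i$ when $z_i=x$. Lemma 4.2 gives

$$\sup f-\inf f\le(\delta/16)\inf f+4N^{-2}.$$

The score $z_i$ is independent of the others, with $\mathbb E\xi_i=0$ and $\mathbb E|\xi_i|\le1$. Consequently

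$$\mathbb E[\xi_ig_i]\le(\delta/16)\,\mathbb Eg_i+4N^{-2}. \tag{4.8}$$

Since $|a_i\xi_i|\le2/K$ and $\theta/K\le1/4$,

$$|\psi(W-a_i\xi_i)-\psi(W)|\le(4\theta/K)\,\psi(W).$$

In particular, $\sum_ig_i\le2\psi(W)$. Summing (4.8) and using (4.5), we get

$$\mathbb E[W\psi(W)]\le\Big(\frac\delta8+\frac{8\theta}K\Big)\mathbb E\psi(W)+\frac4N\le\frac\delta4\,\mathbb E\psi(W)+1.$$

Because $W\ge-2$, the variable $(W-\delta/4)\psi(W)$ is always at least $-3N^2$. When $W>\delta$, it is at least $3\delta N^8/4$. Hence

$$\Pr(W>\delta)\le\frac{4(1+3N^2)}{3\delta N^8}\le N^{-4},$$

where we used $N\ge K\ge1/\delta$. The same argument applies to $-\xi$. □

We now complete the proof. At each iteration, apply Lemma 4.3 to the two choices

$$a_j=u_j^TBu_j\qquad\text{and}\qquad a_j=\mathbf 1\{j\text{ deleted}\}/N.$$

The first is admissible by CAP and (2.2). With probability at least $1-24N^{-3}$, at step 1 of every iteration,

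$$\operatorname{tr}B(M-\bar M)\le\delta,\qquad \sum_{j\text{ deleted}}\mathbb Ez_j\le\sum_{j\text{ deleted}}z_j+\delta N. \tag{4.9}$$

Next, condition on $z$ and the past, at an iteration where the algorithm does not stop. Applying (4.1) to the fresh signs, with $v=\tau^2/K$ and $b=2\tau/K$, gives $\mathbb E\|\widetilde M-M\|\le\delta$. The entropy of $\rho$ is at most $\log n$, so

$$\operatorname{tr}(\rho\widetilde M)\le\lambda_{\min}(\widetilde M)+(\log n)/\beta.$$

It follows that

$$\mathbb E\operatorname{tr}(\rho M)\le\lambda_{\min}(M)+3\delta\le5\delta. \tag{4.10}$$

This bound has two consequences.

First, $\operatorname{tr}(\rho M)\ge2\operatorname{tr}(\rho R)-1$, so a deletion occurs with conditional probability at least $1/3$. At most $N$ deletions are possible. By the Azuma–Hoeffding inequality, the algorithm stops within $6N$ iterations except with probability $e^{-N/3}$.

Second, the score removed at an iteration, taken as zero if nothing is deleted, has conditional mean $\mathbb E\operatorname{tr}\rho(M-R)\le5\delta$. By the same inequality, the scores removed before stopping sum to at most $31\delta N$, except with probability $e^{-\delta^2N/12}$.

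The three failure probabilities sum to at most $1/N$. Outside these events, at the stopping time,

$$2\delta<\operatorname{tr}(BM)\le\operatorname{tr}(B\bar M)+\delta.$$

Lemma 2.3 then gives $\Phi<\Phi_*$ and (3.2). Finally, (4.9) and Lemma 2.2 give

$$\sum_{j\notin\widehat{\mathcal N}}\mathbb Ez_j\le32\delta N+\alpha\zeta N/4\le\alpha\zeta N.\qquad\square$$

### C. Proof of Theorem 3.4

Condition on a run of Table I for which (3.1) holds and $\Phi\le\Phi_*$. Section IV-A shows that such a run has probability at least (3.3). The matrix $A^*=P/\eta^2$ is then feasible in (3.6).

The scores in $\widehat{\mathcal N}$ have not been read. Set $\delta'=2^{-15}\alpha\kappa\zeta^2$. By (4.1),

$$\Big\|\sum_{j\in\widehat{\mathcal N}}\xi_ju_ju_j^T\Big\|\le\delta'$$

except with probability $2ne^{-K\delta'^2/4}$, which is the additional term in the theorem. On this event, every feasible $A$ satisfies

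$$\Big|\sum_{j\in\widehat{\mathcal N}}\xi_j\,y_j^TAy_j\Big|\le\delta'\operatorname{tr}(A\Sigma)\le\alpha\kappa\zeta N/16.$$

Put $t_j=y_j^T\widehat Ay_j$ and $t_j^*=h_j^2/\eta^2$. The separation hypothesis gives $\varphi(t_j^*)=\mathbf 1\{j\notin\mathcal N\}=1-\mathbb Ez_j/\alpha$. Comparing the objective at $\widehat A$ and $A^*$ yields

$$\sum_{j\in\widehat{\mathcal N}}\int_{t_j^*}^{t_j}\big(\varphi(t)-\varphi(t_j^*)\big)\,dt\le\kappa\zeta N/8.$$

Each integral is nonnegative because $\varphi$ is nondecreasing. For a mislabeled point, the range of integration contains $[1,1+\kappa/2]$ or $[1+\kappa/2,1+\kappa]$, and the integral is at least $\kappa/8$. So at most $\zeta N$ points of $\widehat{\mathcal N}$ are mislabeled. Adding (3.1) completes the proof. □

### D. Proof of Theorem 3.5

Let $e_0,\dots,e_{n-1}$ be an orthonormal basis.

*Proof of Part (a):* Take $m=N/(2(n-1))$ copies of each point $(e_i\pm e_0)/\sqrt2$, for $1\le i<n$. For $b\in\{\pm1\}^{n-1}$, let $\mathcal S_b$ be the span of the vectors $e_i+b_ie_0$. Half the points lie in $\mathcal S_b$ and the rest lie in $\mathcal S_{-b}$. The unit normal of $\mathcal S_b$ is $(e_0-\sum_ib_ie_i)/\sqrt n$, so its non-neighbors are at distance $\sqrt{2/n}$.

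Flipping $b_i$ reverses the labels of $2m$ points. The relative entropy between the two score laws is

$$\frac{m\alpha}2\log\frac{1+\alpha}{1-\alpha}\le2m\alpha^2\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For each of those $2m$ points, the two error probabilities therefore sum to at least $1/2$. Averaging over uniform $b$ and summing over all points gives an expected error of at least $N/4$.

*Proof of Part (b):* Choose unit vectors $y_j\perp e_0$ with $|y_i^Ty_j|\le\sqrt{6\log N/(n-1)}$ for all $i\ne j$. Such vectors exist, since a pair of independent uniform vectors violates this bound with probability at most $2N^{-3}$.

In instance $0$, let $\mathcal S=e_0^\perp$ and let every point be a neighbor. In instance $j$, let $\mathcal S$ have unit normal $\sqrt{1-\gamma^2}\,e_0+\gamma y_j$, and let every point except $j$ be a neighbor. Then $h_j=\gamma$, while $h_i\le\eta$ for $i\ne j$.

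In instance $0$, the estimator satisfies $\mathbb E|\widehat{\mathcal N}|\ge N/4$. Some index $j$ is therefore returned with probability at least $1/4$. Instance $j$ has the same data and changes only the law of $z_j$, with likelihood ratio at least $1/(1+\alpha)\ge1/2$. In that instance, $j$ is returned with probability at least $1/8$. □

## V. CONCLUSION

For priors with independent errors and a fixed error tolerance, the worst-case advantage needed for neighbor recovery is $\sqrt{n/N}$, up to logarithmic factors in $n$ and $1/\eta$. Ordered reweighting attains this on arbitrary data, while pointwise weighting can fail with a nearly perfect prior. Three questions remain open.

I. *A Single Optimal Algorithm:* We do not know whether the $\alpha^{-2}$ dependence of Theorem 3.1 can be attained efficiently without the factor $\log(1/\eta)$.

II. *Small Clusters:* Our constants and powers of $\zeta$ are not optimized. They matter when there are many subspaces.

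III. *Dependent Priors:* It would be useful to identify conditions under which scores computed from the data can replace independent ones.
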